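# Clustering with Missing Not At Random Data and Unrestricted Components: A Sharp Threshold for Categorical Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering data that are missing not at random (MNAR) usually requires a model for the components and a model for the missingness, and either may be wrong. We study mixtures of $K$ *arbitrary* distributions on $d$ categorical variables with $\ell_1,\dots,\ell_d$ levels. The variables go missing conditionally independently, with unknown probabilities that depend on the class and on the concealed value. For bounded numbers of levels and large $d$, we prove that
$$\Lambda=\prod_{j=1}^d\Big(1+\frac1{\ell_j}\Big)$$
is a sharp threshold. If $K\le(1-\varepsilon)\Lambda$, then for almost every parameter the observed law determines $K$ and all the missingness probabilities, among models with at most $K$ classes. Maximum likelihood then estimates these probabilities at the root-$n$ rate. If $K\ge(1+\varepsilon)\Lambda$, then for almost every parameter none of them is determined.

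For $K\ge2$ the components are generically not identified, but the partition can still be recovered. Fix a mechanism with probabilities in $(0,1)$. An error within a constant factor of the Bayes error is attainable, uniformly over the components and over any additional variables, if and only if every pair of classes has a variable on which one class is more often missing than the other at every level. The additional variables may be continuous and incomplete, and need no model.

## 1 Introduction

A mixture model for incomplete data describes both the variables within each class and the way their values disappear. Sportisse et al. (2024) introduced a family of MNAR mechanisms for this purpose. In the most general one, MNAR$y^kz^j$, the probability that a value is missing depends on the class, the variable and the value itself. In a presentation of that work, the authors observe that a correct mechanism does not repair a wrong component model. They close by asking how the two sources of bias should be traded off, especially for mixed data.

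For categorical variables there seemed to be little choice. Assuming independence within classes, they retain only mechanisms that do not depend on the missing values, on grounds of identifiability. We go in the opposite direction. We keep their most general mechanism and remove every restriction on the components. Dependence within classes then becomes the source of identification.

**Related works.** Miao et al. (2016) identify normal mixtures under parametric MNAR mechanisms. Du Roy de Chaumaray and Marbac (2023) allow nonparametric components and nonignorable missingness, but require independence within components. For complete data, the theory of Allman et al. (2009) rests on three conditionally independent blocks of variables. Later relaxations keep a block structure (Bowers and Culpepper, 2022; Lee and Gu, 2026) or independent pairs of variables (Kanamori et al., 2026).

For a single population, D'Haultfœuille (2010) and Li et al. (2023) identify value-dependent missingness from the dependence between variables, under completeness conditions. The inverse-probability residual that we use comes from that literature. With latent classes, the residual of one class is no longer centred in the population, so their equations do not apply.

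Algebraically, our problem concerns a block-term tensor decomposition (De Lathauwer, 2008). Its terms overlap, so the decomposition is never unique when $K\ge2$. We prove that the subspaces carrying the terms are nevertheless unique, for generic parameters, up to asymptotically the number of terms at which they fill the whole space.

**Contributions.** Theorem 1 locates the threshold for generic identifiability of the mechanism at $(1+o(1))\Lambda$ classes, for bounded numbers of levels. Proposition 3 describes what remains undetermined in the components. Theorem 4 characterizes the mechanisms that allow clustering within a constant factor of the Bayes error, and gives an explicit rule. Theorem 5 turns these results into an estimation procedure. Proofs are in the appendices.

## 2 An MNAR mixture with unrestricted components

### 2.1 The model

An individual has a class $z\in\{1,\dots,K\}$ and categorical variables $y=(y_1,\dots,y_d)$, where $y_j\in\{1,\dots,\ell_j\}$ and $\ell_j\ge2$. The mask is $c\in\{0,1\}^d$. We record $x_j=y_j$ if $c_j=0$, and $x_j=*$ if $c_j=1$.

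We may also record further data $w$ of any kind. For mixed data, $w$ contains the continuous variables as recorded, together with their own missing entries.

The law of $(z,y,w)$ is arbitrary. In particular,
$$F(k,y)=\pi_kf_k(y)=\mathbb P(z=k,\,y)$$
is an arbitrary probability table. The only assumption is
$$\mathbb P(c\mid z=k,y,w)=\prod_{j=1}^d g_{kj}(y_j)^{1-c_j}\,\{1-g_{kj}(y_j)\}^{c_j}. \tag{1}$$
The *mechanism* $g=(g_{kj}(s))$ has one free response probability for each class $k$, variable $j$ and level $s$. This is MNAR$y^kz^j$ for categorical data, where the choice of link function is immaterial. Missingness inside $w$ may depend on $z$, $y$ and the concealed values in any way, provided that $w$ is independent of $c$ given $(z,y)$.

Throughout,
$$N=\prod_j(\ell_j+1),\qquad N_0=\prod_j\ell_j,\qquad \Lambda=N/N_0,\qquad p=\sum_j\ell_j .$$
"Almost every" refers to Lebesgue measure, on $(0,1)^{Kp}$ for $g$ and on the simplex for $F$.

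### 2.2 Reinterpretation as a sum of subspaces

Masking variable $j$ in class $k$ is the linear map $\Gamma_{kj}:\mathbb R^{\ell_j}\to\mathbb R^{\ell_j+1}$ given by
$$(\Gamma_{kj}f)(s)=g_{kj}(s)f(s),\qquad (\Gamma_{kj}f)(*)=\sum_s\{1-g_{kj}(s)\}f(s).$$
The law of $x$ is therefore
$$P=\Gamma(g)F:=\sum_{k=1}^K\Big(\bigotimes_{j=1}^d\Gamma_{kj}\Big)F(k,\cdot). \tag{2}$$
When $g_{kj}>0$, the range of $\Gamma_{kj}$ is the hyperplane annihilated by the residual
$$x_j\mapsto \mathbf 1\{x_j\neq *\}/g_{kj}(x_j)-1 .$$
Each class thus contributes an element of a tensor product of hyperplanes. This subspace has dimension $N_0$ and lies in a space of dimension $N$, which suggests the threshold $N/N_0$.

The count alone proves nothing. Any two of these subspaces intersect, so the pair $(g,F)$ is not identifiable even for $K=2$. The question is whether $g$ is.

## 3 Identifiability

### 3.1 The mechanism

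We say that the mechanism is *identified at* $(g,F)$ if every model (1) with at most $K$ classes and the same law of $x$ has exactly $K$ classes, and has mechanism $g$ up to label swapping. The competing model may have any table $F'$ and any response probabilities in $[0,1]$.

**Theorem 1 (sharp threshold).** *Let $L\ge2$ and $0<\varepsilon<1$. There is $d_0=d_0(L,\varepsilon)$ such that the following holds whenever $d\ge d_0$ and $2\le\ell_j\le L$ for all $j$.*

1. *If $K\le(1-\varepsilon)\Lambda$, the mechanism is identified at almost every $(g,F)$.*
2. *If $K\ge(1+\varepsilon)\Lambda$, then for almost every $g$ and every $F$ with positive entries, every $g'$ in some neighbourhood of $g$ produces the same law of $x$ with a suitable table $F'$.*

With $\ell$ levels per variable, the number of variables needed for $K$ classes is thus
$$\frac{\log K}{\log(1+1/\ell)}+O_\ell(1),$$
or about $1.71\log_2K$ for binary variables. A logarithmic number of variables suffices, as in the classical latent class model, although no independence is assumed within classes.

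Additional variables do not in general move the threshold. Part 2 remains true for the law of $(x,w)$ whenever the probabilities $\mathbb P(z=k,y\mid w)$ are bounded away from zero.

There is no conflict with the negative result of Sportisse et al. Tables with independent variables in each class form a null set, on which identification does fail.

The proof has three parts. A random-matrix argument shows that generic subspaces in (2) are almost independent until they nearly fill the space. A restriction inequality shows that the remaining gap then closes quickly. Finally, below the threshold, *every* new mechanism adds more dimensions to their sum than a competing model has mechanism parameters.

We do not compute $d_0$. For small $K$, the following condition is explicit.

**Proposition 2.** *If $(\min_j\ell_j)^{d-K}>Kp$, the mechanism is identified at almost every $(g,F)$.*

For example, seven binary variables suffice for two classes, and six five-level variables suffice for three.

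### 3.2 The components

**Proposition 3.** *Let $K\ge2$. For almost every $g$ and every positive $F$, the proportion $\pi_1$ is not determined by $g$ and the law of $x$. Under the hypotheses of Theorem 1(1), the tables compatible with $g$ and this law form a polytope of dimension $o(KN_0)$ as $d\to\infty$.*

Only a vanishing fraction of the dimensions of $F$ is lost, but this prevents us from simply plugging estimates into the Bayes rule. We therefore construct a rule that does not involve $F$.

### 3.3 The partition

Let $R^*=\min_h\mathbb P\{h(x,w)\ne z\}$ be the Bayes error. It is the error of an oracle that knows the components, the proportions and the mechanism.

A set $J$ of variables *separates the classes with margin* $\delta>0$ if, for every $k\neq l$, some $j\in J$ satisfies
$$\min_s\{g_{kj}(s)-g_{lj}(s)\}\ge\delta\quad\text{or}\quad\min_s\{g_{lj}(s)-g_{kj}(s)\}\ge\delta. \tag{3}$$
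In words, the two response curves of variable $j$ do not meet.

Let $\xi=((x_j)_{j\notin J},w)$ be the rest of the record. For $j\in J$, put
$$q_{js}(\xi)=\mathbb P(x_j=s\mid\xi),\qquad m_{kj}(\xi)=\sum_{s=1}^{\ell_j}\frac{q_{js}(\xi)}{g_{kj}(s)}-1 ,$$
and define
$$h(\xi)\in\arg\min_k\ \max_{j\in J}|m_{kj}(\xi)|. \tag{4}$$
The rule predicts the recorded values of the variables in $J$ from the other variables. It then chooses the class under which the inverse-probability-weighted predictions come closest to summing to one. It depends only on $g$ and on the observed law.

**Theorem 4 (when the Bayes error is attainable up to a constant).** *Let $K\ge2$, and fix a mechanism with $\kappa\le g\le1-\kappa$ for some $\kappa>0$.*

1. *If $J$ separates the classes with margin $\delta$, then for every law of $(z,y,w)$,*
$$\mathbb P\{h(\xi)\ne z\}\le C R^*,\qquad C=\frac{7}{\delta\,\kappa^{|J|+1}} .$$
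2. *If no set of variables separates the classes with a positive margin, there are two laws of $(z,y,w)$ that have $R^*=0$ and give the same law of $(x,w)$ under $g$. Every clustering rule has error at least $1/(2K+2)$ under one of them, even after the best relabelling.*

The constant $C$ does not depend on the components, on $w$, or on the number of variables outside $J$. When the classes are well separated, the rule therefore inherits the small error of the oracle.

Condition (3) has a simple meaning in the family of Sportisse et al. In MNAR$z$, MNAR$z^j$, MNAR$yz$ and MNAR$yz^j$, all classes share the same slopes. With a strictly increasing link, a variable then separates two classes as soon as their intercepts differ.

Separation is also typical of unrestricted mechanisms. If the $g_{kj}(s)$ are drawn independently from a continuous distribution and $\ell_j\le L$, then $J$ fails to separate the classes with probability at most $\binom K2(1-2^{1-L})^{|J|}$.

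## 4 Inference procedures

Given $n$ independent records, let $P_n$ be the empirical law of $x$. Let $\hat P_{K'}$ be the maximum likelihood fit of (2) with $K'$ classes. The procedure has three steps.

1. Let $\hat K$ be the smallest $K'$ with $\mathrm{KL}(P_n\|\hat P_{K'})\le(\log n)/n$, and let $\hat g$ be a corresponding maximum likelihood estimate of the mechanism.
2. Estimate the functions $q_{js}$ by any regression method. This is a supervised problem, since $x_j$ and $\xi$ are both recorded.
3. Let $\hat h$ be the rule (4) computed from $\hat g$ and $\hat q$.

The EM iterations for the first step are explicit. The E-step gives individual $i$ weights on $(k,y)$ proportional to $F(k,y)\prod_j\Gamma_{kj}(x_{ij},y_j)$. The M-step sets $F$ to the average of these weights. It sets $g_{kj}(s)$ to the share of the weight on $\{z=k,\ y_j=s\}$ that comes from individuals with $c_{ij}=0$. The next theorem concerns a global maximizer.

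**Theorem 5.** *Assume the hypotheses of Theorem 1(1) or of Proposition 2. For almost every $(g,F)$ and every conditional law of $w$ given $(z,y)$, the following holds as $n\to\infty$ with the model fixed.*

1. *$\mathbb P(\hat K=K)\to1$ and, after relabelling, $\hat g-g=O_P(n^{-1/2})$.*
2. *If also $\kappa\le g\le1-\kappa$ and $J$ separates the classes with margin $\delta$, the error on a new individual satisfies*
$$\mathbb P(\hat h\neq z\mid\text{sample})\le CR^*+\frac{128\max_j\ell_j}{\kappa^2\delta^2}\sum_{j\in J}\sum_s\|\hat q_{js}-q_{js}\|_{L^2(\xi)}^2+O_P(n^{-1}).$$

If $w$ is a finite-dimensional vector, possibly with missing entries, nearest-neighbour regression makes the middle term tend to zero in probability for every law (Stone, 1977). The error is then at most $CR^*+o_P(1)$, with no model for the continuous variables or for their missingness.

## 5 Concluding remarks

**Summary.** Under (1), with enough categorical variables, generic parameters and separated response curves, one need not trade a biased component model against a biased link model. Both can be left unspecified, at the price of a constant factor in the clustering error.

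**Limitations.** The conditional independence of the mask in (1) remains an assumption. Theorem 1 holds almost everywhere in the full parameter space, so it does not cover lower-dimensional submodels, whereas Theorem 4 holds for every mechanism with probabilities in $(0,1)$. The constants in the root-$n$ rate are not uniform in the parameter. We have not optimized $C$ or studied the numerical behaviour of the procedure.

## Appendix A. Proofs of Theorem 1 and Proposition 2

### A.1 Notation and two elementary facts

Let $E_j=\mathbb C^{\ell_j+1}$, with coordinates indexed by $1,\dots,\ell_j,*$, and let $E=\bigotimes_jE_j$. A *type* is a tuple $a=(a_j)_j$ of hyperplanes $a_j\subset E_j$. Put
$$T(a)=\bigotimes_j a_j,\qquad U(a_1,\dots,a_t)=\sum_{k\le t}T(a_k).$$
For a set $I$ of variables, $E_I$, $T_I(a)$, $N(I)$, $N_0(I)$ and $\Lambda(I)$ denote the same objects restricted to $I$.

A hyperplane $\{v:v(*)=\sum_s\alpha(s)v(s)\}$ has *coordinates* $\alpha(s)$, so a type has $p$ coordinates. For $g_{kj}>0$, the complexified range of $\Gamma_{kj}$ is the hyperplane with coordinates $1/g_{kj}(s)-1$.

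For any type $b$, let $\mathbb Q(b)$ be the field generated by the coefficients of equations of the $b_j$, each normalized to have one coefficient equal to $1$. Its transcendence degree is at most $p$.

Hyperplanes are *generic over* a field if their coordinates are algebraically independent over it. "Generic" alone means generic over $\mathbb Q$. Call $(g,F)$ generic if, for some $\lambda>0$, the entries of $(g,\lambda F)$ are algebraically independent over $\mathbb Q$. Almost every $(g,F)$ is generic. Since (2) is linear in $F$, we may rescale and take $\lambda=1$.

**Fact 1.** Consider a sum of spaces of the form $T_I(a_k)\otimes E_{I^c}$, where $I$ may depend on $k$, and of a fixed space defined over a field $\mathbb K$. Its dimension is maximal when the hyperplanes involved are generic over $\mathbb K$.

Indeed, this dimension is the rank of a matrix of polynomials over $\mathbb K$ in the coordinates. By lower semicontinuity, the maximum is also the maximum over all hyperplanes, including those without coordinates.

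Write $u(t)$ for the dimension of $U(a_1,\dots,a_t)$ at generic types, and $u_I(t)$ for its analogue on $I$. The function $u$ is concave, because the dimension that a subspace adds to a sum decreases as the sum grows.

**Fact 2.** For any subspace $X\subset E$ and type $b$, there is a tensor product $\gamma$ of unitary maps of the $E_j$ such that
$$\dim(\gamma X\cap T(b))\le N_0\dim X/N .$$

The product of the unitary groups acts irreducibly on $E$. By Schur's lemma, the Haar average of the orthogonal projector $\Pi_{\gamma X}$ is $(\dim X/N)\,\mathrm{Id}$. It remains to note that $\dim(\gamma X\cap T(b))\le\operatorname{tr}(\Pi_{\gamma X}\Pi_{T(b)})$.

The irreducibility of a representation is also used to control sums of translated subspaces by Taveira Blomenhofer and Casarotti (2023).

Below, $\theta=L/(L+1)$, so that $1/\Lambda(I)\le\theta^{|I|}$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$ with $L$ and $\varepsilon$ fixed, uniformly in everything else.

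### A.2 Generic subspaces are almost independent

**Lemma A.1.** *Uniformly for $t\le\Lambda$, we have $u(t)\ge tN_0-o(N)$.*

We use the leave-one-out method for Marchenko–Pastur laws (see Bai and Zhou, 2008). Sums of rank-one product projectors were studied by Ambainis et al. (2012). Here each factor has corank one instead.

*Proof.* We may assume $t\ge1$. Let $\Pi_1,\dots,\Pi_t$ be the orthogonal projectors onto $T(a_1),\dots,T(a_t)$, where all the hyperplanes are independent and unitarily invariant. Fix $\eta\in(0,1)$ and put
$$S=\sum_{k\le t}\Pi_k,\qquad G=(S+\eta)^{-1},\qquad G'=(S-\Pi_t+\eta)^{-1}.$$
Let $\tau=N^{-1}\operatorname{tr}$. By Schur's lemma, $\mathbb EG'=\mu\,\mathrm{Id}$ for some $\mu\in(0,1/\eta]$. Let $A$ be the compression of $G'$ to $T(a_t)$, and let $\tau_0$ be the normalized trace on that space.

*Step 1: $A$ is close to $\mu\,\mathrm{Id}$.* Let $\Pi$ project onto a uniformly random hyperplane of $\mathbb C^\nu$. Write $\Pi=\mathrm{Id}-vv^*$ and use
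$$\mathbb E[vv^*Bvv^*]=\frac{B+(\operatorname{tr}B)\,\mathrm{Id}}{\nu(\nu+1)} .$$
This gives $\mathbb E\Pi=\frac{\nu-1}{\nu}\mathrm{Id}$ and, for traceless $B$,
$$\mathbb E[\Pi B\Pi]=\frac{\nu-1}{\nu}\Big(1-\frac{\nu}{\nu^2-1}\Big)B. \tag{5}$$
For $3\le\nu\le L+1$, the factor in parentheses lies in $[0,\theta]$.

The $\nu\times\nu$ matrices have a basis, orthonormal for the normalized trace, consisting of the identity and $\nu^2-1$ traceless unitaries (the Weyl basis). Let $\omega$ range over the tensor products of such basis elements. Let $|\omega|$ be the number of its factors different from the identity.

Put $H=G'-\mu\,\mathrm{Id}$. This matrix is independent of $\Pi_t$ and has operator norm at most $1/\eta$. Applying (5) to each factor gives
$$\mathbb E\,\tau_0\{(A-\mu)^2\}=\frac{\mathbb E\operatorname{tr}(\Pi_tH\Pi_tH)}{N_0}\le\sum_\omega\theta^{|\omega|}\,\mathbb E|\tau(\omega^*H)|^2 .$$

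Each coefficient $\tau(\omega^*H)$ is centred. Replacing one $\Pi_k$ changes $G'$ by a matrix of rank at most $2N_0$ and norm at most $1/\eta$. It therefore changes the coefficient by at most $2/(\eta\Lambda)$.

The Efron–Stein inequality (Steele, 1986) bounds a variance by half the sum of the expected squared changes under such replacements. Since $t\le\Lambda$, it gives
$$\mathbb E|\tau(\omega^*H)|^2\le \frac{2}{\eta^2\Lambda}.$$
At most $\{d(L+1)^2\}^s$ basis elements have $|\omega|\le s$, and $\sum_\omega|\tau(\omega^*H)|^2\le\eta^{-2}$. Hence, for every integer $s$,
$$\mathbb E\,\tau_0\{(A-\mu)^2\}\le\frac{2\{d(L+1)^2\}^s}{\eta^2\Lambda}+\frac{\theta^s}{\eta^2}.$$
Since $\Lambda\ge\theta^{-d}$, letting $d\to\infty$ and then $s\to\infty$ shows that the left side is $o(1)$ for fixed $\eta$.

*Step 2: the rank.* The range of $S$ is $U(a_1,\dots,a_t)$, so $u(t)/N\ge\mathbb E\,\tau(SG)$. We bound this expectation in two ways. First, $G\preceq G'$ gives
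$$\mathbb E\,\tau(SG)=1-\eta\,\mathbb E\,\tau(G)\ge1-\eta\mu .$$
Second, by the Woodbury identity, the compression of $G$ to $T(a_t)$ is $A(1+A)^{-1}$. The function $v\mapsto v/(1+v)$ is $1$-Lipschitz on $[0,\infty)$. Exchangeability and Step 1 therefore give
$$\mathbb E\,\tau(SG)=\frac t\Lambda\,\mathbb E\,\tau_0\{A(1+A)^{-1}\}\ge\frac t\Lambda\,\frac{\mu}{1+\mu}-o(1).$$
Use the first bound if $\mu\le\eta^{-1/2}$ and the second otherwise. In both cases $u(t)/N\ge t/\Lambda-\sqrt\eta-o(1)$. As $\eta$ is arbitrary, the lemma follows. ∎

### A.3 Above the threshold

The next inequality is a tensor-product analogue of the hyperplane restriction theorem of Green (1989). Put $\beta=\log L/\log(L+1)<1$.

**Lemma A.2.** *For every subspace $X$ of the dual space $E^*$, there is a type $a$ such that the restrictions to $T(a)$ of the elements of $X$ form a space of dimension at least $N_0(\dim X/N)^\beta$.*

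*Proof.* Let $r(X)$ be the maximum of this dimension over $a$. We use induction on $d$, the case $d=0$ being trivial. Write $\ell=\ell_1$, and let $e_1,\dots,e_{\ell+1}$ be a basis of $E_1^*$.

The function $r$ is lower semicontinuous on the Grassmannian and invariant under $GL(E_1^*)$. As $s\to0$, the subspace $\operatorname{diag}(s,s^2,\dots,s^{\ell+1})X$ tends to a subspace $X^0=\bigoplus_ie_i\otimes X_i$ of the same dimension. Hence $r(X)\ge r(X^0)$.

Put $\sigma_i=\dim X_i/N(\{2,\dots,d\})$, and renumber so that $\sigma_1\ge\dots\ge\sigma_{\ell+1}$. Take $a_1=\ker e_{\ell+1}$. Choose the other hyperplanes to attain $r(X_i)$ for all $i$ at once, which is possible because each requirement defines a nonempty Zariski-open set. The induction hypothesis gives
$$r(X^0)/N_0\ge\ell^{-1}\sum_{i\le\ell}\sigma_i^\beta .$$
It remains to prove that
$$\Big(\frac1\ell\sum_{i\le\ell}\sigma_i^\beta\Big)^{1/\beta}\ge\frac1{\ell+1}\sum_{i\le\ell+1}\sigma_i .$$
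The left side is concave and positively homogeneous, and the right side is linear. It is thus enough to check the generators of the cone of ordered nonnegative vectors, which consist of $i$ ones followed by zeros.

For $i=\ell+1$ there is equality. For $i\le\ell$, the inequality reads $(i/\ell)^{1/\beta}\ge i/(\ell+1)$. This holds because $i^{1/\beta}\ge i$ and $\ell^{1/\beta}\le\ell+1$. ∎

*Proof of Theorem 1(2).* Now put $\sigma_t=1-u(t)/N$. Applying Lemma A.2 to the annihilator of a generic sum of $t$ subspaces gives
$$\sigma_{t+1}\le\sigma_t-\sigma_t^\beta/\Lambda .$$
By concavity of $v\mapsto v^{1-\beta}$, as long as $\sigma_t>0$,
$$\sigma_{t+1}^{1-\beta}\le\sigma_t^{1-\beta}-(1-\beta)/\Lambda .$$
Lemma A.1 gives $\sigma_{\lfloor\Lambda\rfloor}=o(1)$, so $\sigma_t$ reaches zero after $o(\Lambda)$ further steps. Thus $u(K)=N$ for $K\ge(1+\varepsilon)\Lambda$ and $d$ large.

For generic $g$, the matrix $\Gamma(g)$ then has full row rank, and so does $\Gamma(g')$ for $g'$ near $g$. Using the Moore–Penrose inverse, put
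$$F'=F+\Gamma(g')^+\{\Gamma(g)-\Gamma(g')\}F .$$
Then $\Gamma(g')F'=P$. The entries of $F'$ are positive when $g'$ is close to $g$. They sum to one because the columns of $\Gamma(g')$ do.

The neighbourhood of $g$ depends on $F$ only through a lower bound on its entries. The same formula can therefore be applied conditionally on $w$, which proves the remark following the theorem. ∎

### A.4 Below the threshold, every new type adds many dimensions

The next lemma plays the role that the trisecant lemma plays for secant varieties (Chiantini and Ciliberto, 2002). The type $b$ is arbitrary, and may depend on $a_1,\dots,a_t$ in any way.

**Lemma A.3.** *Let $d$ be large enough in terms of $L$ and $\varepsilon$, and let $t\le(1-\varepsilon)\Lambda$. Let $a_1,\dots,a_t$ be generic types and $U=U(a_1,\dots,a_t)$. Every type $b\notin\{a_1,\dots,a_t\}$ satisfies*
$$\dim(U+T(b))-\dim U\ge\tfrac12\min(\varepsilon,1/L)\,N_0 .$$

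*Proof.* Fix an integer $M$ with $2L\theta^M\le\varepsilon/4$.

**Case 1: $b$ differs from each $a_k$ on at least $2LM$ variables.**

*Moving the configuration.* Take $\gamma\in\prod_jGL(E_j)$ with entries algebraically independent over $\mathbb Q(a_1,\dots,a_t,b)$. Replace every type by its image under $\gamma$. This changes no dimension and no equality between hyperplanes. The $a_k$ remain generic, since they were generic over the field generated by the entries of $\gamma$.

The group $GL(E_j)$ is transitive on ordered pairs of distinct hyperplanes. After this replacement we therefore have the following property.

(∗) Choose, for some variables $j$, one index $k(j)$ such that $a_{k(j),j}\ne b_j$. Then the chosen hyperplanes $a_{k(j),j}$ are jointly generic over $\mathbb Q(b)$.

Indeed, the map sending $\gamma$ to the images of $b$ and of these hyperplanes is dominant, and $\gamma$ is generic over its field of definition.

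*Choosing a transcendence basis.* The $tp$ coordinates of $a_1,\dots,a_t$ have transcendence degree at least $tp-p$ over $\mathbb Q(b)$. Choose among them a maximal set $\mathcal B_0$ that is algebraically independent over $\mathbb Q(b)$. It omits at most $p\le Ld$ coordinates.

Call $k$ *heavy* if, for more than $d/2$ variables $j$, some coordinate of $a_{kj}$ is omitted. There are fewer than $2L$ heavy indices. By the assumption of Case 1, we can assign to the heavy indices disjoint sets of $M$ variables on which they differ from $b$.

Let $\mathcal I$ be the set of coordinates of the corresponding hyperplanes. Then $|\mathcal I|\le2L^2M$, and $\mathcal I$ is independent over $\mathbb Q(b)$ by (∗). By the exchange property, there is a maximal independent set $\mathcal B$ with
$$\mathcal I\subset\mathcal B\subset\mathcal I\cup\mathcal B_0 .$$
Since $|\mathcal B|=|\mathcal B_0|$, it omits at most $|\mathcal I|$ elements of $\mathcal B_0$.

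Let $I_k$ be the set of variables $j$ for which all coordinates of $a_{kj}$ belong to $\mathcal B$. Then:

- $|I_k|\ge M$ if $k$ is heavy;
- $|I_k|\ge d/2-2L^2M$ if $k$ is not heavy;
- $I_k=\{1,\dots,d\}$ for all but at most $p$ indices $k$.

*Enlarging the subspaces.* Put
$$\tilde U=\sum_kT_{I_k}(a_k)\otimes E_{I_k^c}\ \supset\ U.$$
For $d$ large,
$$\frac{\dim\tilde U}{N}\le\sum_k\frac1{\Lambda(I_k)}\le\frac t\Lambda+2L\theta^M+Ld\,\theta^{d/2-2L^2M}\le1-\frac\varepsilon2 .$$
The hyperplanes defining $\tilde U$ are generic over $\mathbb Q(b)$. For $\gamma'$ given by Fact 2, the space $\gamma'\tilde U$ has the same form and dimension as $\tilde U$. Fact 1 gives
$$\dim(\tilde U+T(b))\ge\dim(\gamma'\tilde U+T(b))\ge\dim\tilde U+\varepsilon N_0/2 .$$
Hence $\dim(U\cap T(b))\le\dim(\tilde U\cap T(b))\le(1-\varepsilon/2)N_0$, as required.

**Case 2: $b$ differs from some $a_k$, say $a_t$, exactly on a set $D$ with $1\le|D|<2LM$.**

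Put
$$U'=U(a_1,\dots,a_{t-1}),\qquad T^+=E_D\otimes T_{D^c}(a_t).$$
The space $T^+$ contains $T(a_t)+T(b)$, and
$$\dim(T(a_t)+T(b))=2N_0-N_0\prod_{j\in D}(1-1/\ell_j)\ge N_0+N_0/L .$$
Since $\dim U\le\dim U'+N_0$, it follows that
$$\dim(U+T(b))-\dim U\ge N_0/L-\dim(U'\cap T^+). \tag{6}$$
It is enough to show that $\dim(U'\cap T^+)=o(N_0)$.

Let $r=\lfloor\varepsilon\Lambda(D^c)/2\rfloor$. Let $\varphi$ be the generic dimension of the sum of $U'$ and $r$ spaces of the form $E_D\otimes T_{D^c}(\cdot)$. Each of these spaces adds at most the dimension that it would add to $U'$ alone. By genericity, this equals $\dim T^+-\dim(U'\cap T^+)$. Thus
$$\varphi\le(t-1)N_0+r\dim T^+-r\dim(U'\cap T^+). \tag{7}$$

For a lower bound we specialize, in the manner of Abo et al. (2009). On the variables in $D$, replace the hyperplanes of $a_1,\dots,a_{t-1}$ by coordinate hyperplanes. There are $N(D)$ possible tuples of coordinate hyperplanes, and we use each at least $\lfloor(t-1)/N(D)\rfloor$ times. Keep all hyperplanes outside $D$ generic.

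The sum now splits along the $N(D)$ coordinate vectors of $E_D$. Each such vector belongs to the tensor product of exactly $N_0(D)$ of the tuples. Each slice therefore contains a sum of at least
$$t'=N_0(D)\lfloor(t-1)/N(D)\rfloor+r$$
generic spaces $T_{D^c}(\cdot)$. Also $t'\le(1-\varepsilon/2)\Lambda(D^c)$. Fact 1 and Lemma A.1, applied on $D^c$, give
$$\varphi\ge N(D)\,u_{D^c}(t')\ge\{t-1-N(D)\}N_0+r\dim T^+-o(N). \tag{8}$$

As $|D|$ is bounded, $N(D)N_0=o(N)$ and $N/r=O(N_0)$. Comparing (7) and (8) yields
$$\dim(U'\cap T^+)=o(N)/r=o(N_0).$$
Together with (6), this proves the lemma. ∎

### A.5 From dimensions to identifiability

**Lemma A.4.** *Suppose that for $1\le t\le K$, generic types $a_1,\dots,a_t$ and every type $b$ different from all of them,*
$$\dim\{U(a_1,\dots,a_t)+T(b)\}-u(t)>Kp. \tag{9}$$
*Let $(g,F)$ be generic. If $\Gamma(g')F'=\Gamma(g)F$ for a mechanism $g'$ with at most $K$ classes and any real table $F'$, then $g'$ is a permutation of $g$.*

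*Proof.* Let $\mathbf a=(a_1,\dots,a_K)$ be the types of $g$. They are generic, hence distinct.

Choose a hyperplane containing the range of each matrix $\Gamma'_{kj}$. If $g'_{kj}>0$, it is the range itself and determines $g'_{kj}$. If $g'_{kj}(s)=0$ for some $s$, take $\{v:v(s)=0\}$, which differs from every hyperplane in $\mathbf a$. Repeating types if necessary, we obtain $\mathbf b=(b_1,\dots,b_K)$ with
$$P\in U(\mathbf a)\cap U(\mathbf b).$$

The map $F\mapsto P$ is linear over $\mathbb Q(\mathbf a)$ and has rank $u(K)$. The entries of $F$ are algebraically independent over that field. So the entries of $P$ have transcendence degree $u(K)$ over $\mathbb Q(\mathbf a)$.

Suppose that some $b_l$ is not among the $a_k$. By Fact 1, $\dim U(\mathbf b)\le u(K)$. By (9),
$$\dim\{U(\mathbf a)\cap U(\mathbf b)\}\le2u(K)-\dim\{U(\mathbf a)+U(\mathbf b)\}<u(K)-Kp .$$
This intersection is defined over $\mathbb Q(\mathbf a,\mathbf b)$, which has transcendence degree at most $Kp$ over $\mathbb Q(\mathbf a)$. The entries of $P$ would then have transcendence degree less than $u(K)$ over $\mathbb Q(\mathbf a)$, a contradiction.

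Thus every $b_l$ is one of the $a_k$. Suppose that some $a_k$ does not occur in $\mathbf b$. By (9) with $t=K-1$, $U(\mathbf b)$ is then a proper subspace of $U(\mathbf a)$ defined over $\mathbb Q(\mathbf a)$. This gives the same contradiction. Hence $\mathbf b$ is a permutation of $\mathbf a$. ∎

*Proof of Theorem 1(1).* We have $N_0/\Lambda=\prod_j\ell_j^2/(\ell_j+1)\ge(4/3)^d$, whereas $Kp\le Ld\Lambda$. For $d$ large, Lemma A.3 therefore implies (9), and Lemma A.4 applies. ∎

*Proof of Proposition 2.* The hypothesis implies $d>K$. We verify (9). Join $k\le t$ to the variable $j$ if $a_{kj}\ne b_j$.

Each $k$ has a neighbour, since $b\neq a_k$. Any two indices together are joined to all $d$ variables, because their hyperplanes differ on every variable. By Hall's theorem, there are distinct variables $j_1,\dots,j_t$ with $a_{k,j_k}\ne b_{j_k}$.

For each $k$, apply on the factor $E_{j_k}$ a linear form with kernel $a_{k,j_k}$. Apply the identity on the other factors. The resulting map annihilates every $T(a_k)$. It sends $T(b)$ onto a space of dimension at least $(\min_j\ell_j)^{d-t}>Kp$. This proves (9). ∎

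## Appendix B. Proofs of Proposition 3 and Theorem 4

Both negative statements use the following identity. Let $v_j\in\mathbb R^{\ell_j}$ and $v'_j=v_jg_{1j}/g_{2j}$, with entrywise operations. The definition of $\Gamma_{kj}$ shows that
$$\sum_sv_j(s)\Big\{1-\frac{g_{1j}(s)}{g_{2j}(s)}\Big\}=0\quad\Longrightarrow\quad\sum_sv'_j(s)=\sum_sv_j(s)\ \text{ and }\ \Gamma_{1j}v_j=\Gamma_{2j}v'_j. \tag{10}$$

*Proof of Proposition 3.* For almost every $g$, none of the ratios $g_{1j}/g_{2j}$ is constant in $s$. We can then choose vectors $v_j$ that satisfy the condition in (10) and have sum one.

Subtract $\lambda\bigotimes_jv_j$ from $F(1,\cdot)$ and add $\lambda\bigotimes_jv'_j$ to $F(2,\cdot)$. For small $\lambda$, the result is a probability table with the same law of $x$. Its first proportion is $\pi_1-\lambda$.

For positive $F$, the compatible tables form a polytope of dimension $\dim\ker\Gamma(g)=KN_0-u(K)$. By concavity of $u$ and Lemma A.1,
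$$\frac{u(K)}{K}\ge\frac{u(\lfloor\Lambda\rfloor)}{\lfloor\Lambda\rfloor}=(1-o(1))N_0 .$$
This proves the second statement. ∎

*Proof of Theorem 4(1).* We prove a version that allows estimation error. Let $\hat h$ be the rule (4) computed from arbitrary functions $\hat m_{kj}(\xi)$, and put
$$\Delta(\xi)=\max_{k,\,j\in J}|\hat m_{kj}(\xi)-m_{kj}(\xi)| .$$
We show that
$$\mathbb P(\hat h\ne z)\le CR^*+16\,\delta^{-2}\,\mathbb E\Delta^2. \tag{11}$$

By (1), for $j\in J$,
$$m_{kj}(\xi)=\sum_l\mathbb P(z=l\mid\xi)\ \mathbb E\Big[\frac{g_{lj}(y_j)}{g_{kj}(y_j)}-1\ \Big|\ \xi,\ z=l\Big].$$
The expectation on the right vanishes when $l=k$, and it is always at most $1/\kappa$ in absolute value. If $j$ satisfies (3) for $k$ and $l$, its absolute value is at least $\delta$, since the integrand has constant sign.

Let $k^*(\xi)$ be the most probable class given $\xi$, and let $e(\xi)=\mathbb P(z\ne k^*\mid\xi)$. Then
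$$\max_j|m_{k^*j}|\le\frac e\kappa,\qquad\max_j|m_{kj}|\ge(1-e)\delta-\frac e\kappa\ge\delta-\frac{2e}\kappa\quad(k\ne k^*).$$
If $\hat h\ne k^*$, these bounds force $3e/\kappa+2\Delta\ge\delta$. Hence $e\ge\kappa\delta/6$ or $\Delta\ge\delta/4$. Markov's inequality gives
$$\mathbb P(\hat h\ne z)\le\mathbb Ee+\mathbb P(\hat h\neq k^*)\le\frac{7}{\kappa\delta}\,\mathbb Ee+\frac{16}{\delta^2}\,\mathbb E\Delta^2 .$$

It remains to compare $\mathbb Ee$ with $R^*$. Let $h^*$ be the Bayes rule based on $(x,w)$. Let $h^\circ(\xi)$ be its value when all variables in $J$ are missing. By (1),
$$R^*\ge\mathbb E\Big[\mathbf 1\{h^\circ(\xi)\ne z\}\prod_{j\in J}\{1-g_{zj}(y_j)\}\Big]\ge\kappa^{|J|}\,\mathbb Ee .$$
This proves (11). The theorem is the case $\Delta=0$. ∎

*Proof of Theorem 4(2).* There are two classes, say $1$ and $2$, such that for every $j$ the vector $1-g_{1j}/g_{2j}$ is neither strictly positive nor strictly negative. We can therefore choose probability vectors $v_j$ satisfying the condition in (10). The $v'_j$ are then probability vectors too.

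Let $w$ be uniform on $\{0,1,\dots,K\}$. Given $w=k\ge1$, both laws set $z=k$ and use the same arbitrary distribution of $y$. Given $w=0$:

- the first law sets $z=1$ and draws $y$ from $\bigotimes_jv_j$;
- the second law sets $z=2$ and draws $y$ from $\bigotimes_jv'_j$.

By (10), the two laws of $(x,w)$ coincide. In both cases $z$ is a function of $w$, so $R^*=0$.

These two functions induce different partitions of the $K+1$ values of $w$. After any relabelling, they thus disagree with probability at least $1/(K+1)$. By the triangle inequality, the two errors of any rule, each minimized over relabellings, add up to at least $1/(K+1)$. ∎

## Appendix C. Proof of Theorem 5

Let $(g,F)$ be generic, so that the conclusion of Lemma A.4 holds.

*The number of classes.* By the definition of maximum likelihood,
$$\mathrm{KL}(P_n\|\hat P_K)\le\mathrm{KL}(P_n\|P)=O_P(n^{-1}).$$
Pinsker's inequality then gives $\|\hat P_K-P\|=O_P(n^{-1/2})$.

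The laws with fewer than $K$ classes form a compact set, which does not contain $P$ by Lemma A.4. Hence $\mathbb P(\hat K=K)\to1$. The parameter space is compact and (2) is continuous, so Lemma A.4 also gives $\hat g\to g$ in probability, after relabelling.

*The rate.* Let $\Phi(g,F)=\Gamma(g)F$, viewed as a polynomial map of unconstrained real arguments. At a generic point its Jacobian has maximal rank, and hence locally constant rank. Its fibre through $(g,F)$ is therefore locally a manifold with tangent space $\ker d\Phi$. By Lemma A.4, the mechanism is locally constant on this fibre. Consequently,
$$(\dot g,\dot F)\in\ker d\Phi\quad\Longrightarrow\quad\dot g=0. \tag{12}$$

The rank of $\Gamma(g')$ is also constant near $g$. The orthogonal projector $\Pi(g')$ onto the orthogonal complement of its range is thus smooth there. Put $\Psi(g')=\Pi(g')P$, so that $\Psi(g)=0$. Differentiating the identity $\Pi(g')\Gamma(g')F=0$ at $g$ gives
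$$d\Psi(\dot g)=-\Pi(g)\,d\Gamma(\dot g)F .$$
If this vanishes, then $d\Gamma(\dot g)F=-\Gamma(g)\dot F$ for some $\dot F$, and (12) gives $\dot g=0$.

So $d\Psi$ is injective at $g$, and $\|g'-g\|\le C_1\|\Psi(g')\|$ near $g$ for some constant $C_1$. Since $\hat P_K$ lies in the range of $\Gamma(\hat g)$, with probability tending to one,
$$\|\hat g-g\|\le C_1\|\Pi(\hat g)(P-\hat P_K)\|\le C_1\|P-\hat P_K\|=O_P(n^{-1/2}).$$

*The clustering error.* With probability tending to one, $\hat g\ge\kappa/2$. On that event,
$$\Delta\le\frac2\kappa\max_{j\in J}\sum_s|\hat q_{js}-q_{js}|+\frac2{\kappa^2}\|\hat g-g\|_\infty .$$
Square this inequality, apply the Cauchy–Schwarz inequality to the sum over $s$, and use (11) conditionally on the sample. This gives the stated bound. ∎

## References

Abo, H., Ottaviani, G. and Peterson, C. (2009). Induction for secant varieties of Segre varieties. *Trans. Amer. Math. Soc.* 361.

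Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Ambainis, A., Harrow, A. W. and Hastings, M. B. (2012). Random tensor theory: extending random matrix theory to mixtures of random product states. *Comm. Math. Phys.* 310.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.

Bowers, J. and Culpepper, S. (2022). Dependent latent class models. arXiv:2205.08677.

Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. *Trans. Amer. Math. Soc.* 354.

De Lathauwer, L. (2008). Decompositions of a higher-order tensor in block terms. Part II: definitions and uniqueness. *SIAM J. Matrix Anal. Appl.* 30.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154.

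Du Roy de Chaumaray, M. and Marbac, M. (2023). Clustering data with non-ignorable missingness using semi-parametric mixture models assuming independence within components. *Adv. Data Anal. Classif.* 17.

Green, M. (1989). Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. In *Algebraic Curves and Projective Geometry*, Lecture Notes in Math. 1389.

Kanamori, T., Hirose, Y. and Yamamoto, S. (2026). Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.

Lee, S. and Gu, Y. (2026). Beyond local independence: high-dimensional latent class graphical models with shared block structure. arXiv:2606.29631.

Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* 79. arXiv:2207.08535.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *J. Amer. Statist. Assoc.* 111.

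Sportisse, A., Marbac, M., Laporte, F., Celeux, G., Boyer, C., Josse, J. and Biernacki, C. (2024). Model-based clustering with missing not at random data. *Statist. Comput.* 34. arXiv:2112.10425; see also the accompanying presentation slides.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

Taveira Blomenhofer, A. and Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.
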